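# A Dimension-Free Fourth-Order Error Bound for Semidefinite Approximations of Standard Quadratic Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bomze and de Klerk proved that level $r$ of Parrilo's semidefinite hierarchy approximates the minimum of a quadratic form over the standard simplex with relative error at most $1/(r+1)$. We prove that this error is also at most $C\nu^3/(r+2)^4$. Here $C$ is an absolute constant and $\nu$ is the number of negative eigenvalues of the form on the tangent space of the simplex. The number $n$ of variables does not enter, whereas the faster rates known so far have constants depending on $n$ or on the instance. For all $n\ge6$, $2\le\nu\le n-1$ and $r\ge0$, we show that the worst relative error over forms with at most $\nu$ such eigenvalues equals $\min\{1/(r+2),\,\nu^3/(r+2)^4\}$ up to absolute constant factors.

**Key words:** Standard quadratic optimization; Copositive cone; Semidefinite programming; Sums of squares; Convergence rate; Inertia

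## 1. Introduction

Let $Q$ be a symmetric $n\times n$ matrix, let $\mathbf e$ be the all-ones vector, and let $\Delta=\{x\in\mathbb R^n_+:\mathbf e^\top x=1\}$. The standard quadratic optimization problem asks for

$$p^*=\min_{x\in\Delta}x^\top Qx. \tag{1}$$

We write $\bar p$ for the corresponding maximum, assume $\bar p>p^*$, and measure errors relative to $\bar p-p^*$.

Problem (1) is NP-hard. The approximations of the copositive cone due to Parrilo [20] and de Klerk and Pasechnik [8] give lower bounds $p^{(r)}_{\mathcal K}$, $r=0,1,\dots$, each computable by semidefinite programming (SDP). Bomze and de Klerk [4, Theorem 3.2 and Corollary 3.1] proved that

$$p^*-p^{(r)}_{\mathcal K}\le\frac1{r+1}\,(\bar p-p^*). \tag{2}$$

Their polynomial-time approximation scheme rests on the absence of $n$ from estimates of this kind. Faster rates have been found since: $O(r^{-2})$ by Fang and Fawzi [9] and Slot [22], and recently $O(r^{-4})$ by Blomenhofer et al. [3]. Their constants depend on the dimension or on the instance.

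In this paper we obtain a fourth-order bound in which the dimension does not appear. Let $\nu(Q)$ be the largest dimension of a subspace of $\mathbf e^\perp$ on which $Q$ is negative definite. This number is at most $n-1$ and at most the number of negative eigenvalues of $Q$. It vanishes exactly when (1) is convex. We prove (Theorem 3.1) that every instance satisfies

$$p^*-p^{(r)}_{\mathcal K}\le\min\left\{\frac1{r+1},\ \frac{C\,\nu(Q)^3}{(r+2)^4}\right\}(\bar p-p^*)$$

with an absolute constant $C$. For $n\ge6$ and $2\le\nu\le n-1$, the resulting bound on the class $\nu(Q)\le\nu$ is optimal at every level, up to an absolute factor (Theorem 5.1). The choice $\nu=n-1$ determines the joint dependence on $n$ and $r$ for unrestricted instances.

The idea is as follows. To each $\mu\in\Delta$ we attach a number $\Lambda(\mu)$ that measures the negative curvature of the objective at $\mu$. Roughly speaking, the relaxation can use this curvature to fall below $\mu^\top Q\mu$ by at most $\nu\Lambda(\mu)/r^2$. On the other hand, the same curvature forces $\mu^\top Q\mu$ to exceed $p^*$ by about $\Lambda(\mu)^2/\nu$. The first quantity can exceed the second by no more than $O(\nu^3/r^4)$.

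### 1.1. PRELIMINARIES; THE CONIC BOUNDS

We keep the notation of [4]. Thus $\mathcal S_n$ and $\mathcal S_n^+$ denote the symmetric and the positive semidefinite matrices, $\langle X,Y\rangle=\operatorname{Tr}(XY)$, and $E_n=\mathbf e\mathbf e^\top$. The standard basis vectors are $\mathbf e_i$. A matrix $M\in\mathcal S_n$ is copositive if $x^\top Mx\ge0$ on $\Delta$. Put

$$P_M(y)=\sum_{i,j}M_{ij}y_i^2y_j^2 .$$

The cone $\mathcal K_n^r$ consists of those $M$ for which $\|y\|^{2r}P_M(y)$ is a sum of squares. The smaller cone $\mathcal C_n^r$ consists of those $M$ for which this form has nonnegative coefficients. The SDP bound is

$$p^{(r)}_{\mathcal K}=\max\{\lambda: Q-\lambda E_n\in\mathcal K_n^r\}.$$

The linear programming (LP) bound $p^{(r)}_{\mathcal C}$ is defined in the same way from $\mathcal C^r_n$. Both are nondecreasing in $r$.

For $X\in\mathcal S_n$ we write $X=X_+-X_-$ for the spectral splitting, where $X_\pm\in\mathcal S_n^+$ and $X_+X_-=0$. The Frobenius norm is $\|X\|_F$.

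### 1.2. CERTIFICATES AND PSEUDO-EXPECTATIONS

Let $\mathcal R_d$ be the space of real polynomial functions on $\Delta$ of degree at most $d$. Let $\mathcal T_d\subset\mathcal R_d$ be the convex cone generated by the functions $x^{\mathbf m}q(x)^2$, where $x^{\mathbf m}$ is a monomial and $|\mathbf m|+2\deg q\le d$. Clearly $\mathcal T_a\mathcal T_b\subset\mathcal T_{a+b}$.

Through Gram matrices, $\mathcal T_d$ is a linear image of a product of semidefinite cones. No nonzero element of that product is mapped to zero, so $\mathcal T_d$ is closed. The monomials of degree exactly $d$ form a basis of $\mathcal R_d$, and $1=(\mathbf e^\top x)^d$ has positive coordinates in this basis. Hence $1$ is an interior point of $\mathcal T_d$.

A *pseudo-expectation of degree $d$* is a linear functional $L$ on $\mathcal R_d$ with $L(1)=1$ and $L\ge0$ on $\mathcal T_d$. For $d\ge2$ it has a mean $\mu=L(x)\in\Delta$ and a covariance matrix $\Sigma=L(xx^\top)-\mu\mu^\top$. These satisfy

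$$\Sigma\in\mathcal S_n^+,\qquad \Sigma\mathbf e=0,\qquad L(x^\top Mx)=\mu^\top M\mu+\langle M,\Sigma\rangle . \tag{3}$$

**LEMMA 1.1.** *We have $p^{(r)}_{\mathcal K}\ge\inf_L L(x^\top Qx)$, where $L$ ranges over the pseudo-expectations of degree $r+2$.*

*Proof.* Let $\lambda$ be smaller than the infimum, and suppose that $x^\top Qx-\lambda\notin\mathcal T_{r+2}$. Then some functional is nonnegative on $\mathcal T_{r+2}$ and negative on $x^\top Qx-\lambda$. It is positive at the interior point $1$, and normalizing it contradicts the choice of $\lambda$.

So $x^\top Qx-\lambda\in\mathcal T_{r+2}$. Homogenize its representation to degree $r+2$ with powers of $\mathbf e^\top x$, and substitute $x_i=y_i^2$. This gives $Q-\lambda E_n\in\mathcal K_n^r$. □

## 2. Negative curvature and localization

We now prove the two estimates described in the introduction. They are independent of each other.

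### 2.1. COPOSITIVE MATRICES NEAR A ZERO

For $\mu\in\Delta$ and $X\in\mathbb R^{n\times n}$, let $X_\mu$ be the matrix with entries $\sqrt{\mu_i\mu_j}\,X_{ij}$. Put $\|X\|_\mu=\|X_\mu\|_F$.

It is classical that $M_\mu$ is positive semidefinite if $M$ is copositive and $\mu^\top M\mu=0$. We need a quantitative version with a constant independent of $n$. We derive it from a nonnegative random vector whose second moments are approximately prescribed. This is akin to the realizability problem for point processes [16].

**LEMMA 2.1.** *Let $\mu\in\Delta$ have positive entries and let $X\in\mathcal S_n^+$. There is a random vector $z\in\mathbb R^n_+$ with finite second moments such that*

$$\sum_{i,j}\big|\mathbb E z_iz_j-\mu_i\mu_j(1+X_{ij})\big|\le36\,\|X\|_\mu^2 .$$

*Proof.* Put $\sigma=\|X\|_\mu^2$. If $\sigma=0$, take $z=\mu$. Otherwise let

$$a_i=\sum_j\mu_jX_{ij}^2,\qquad d_i=2a_i+\sigma/4,\qquad D=\operatorname{Diag}(d_1,\dots,d_n).$$

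Then $\sum_i\mu_ia_i=\sigma$ and $\sum_i\mu_id_i=9\sigma/4$.

*Truncation.* Let $R_{ij}$ be the point of $[-\frac12,\frac12]$ nearest to $X_{ij}$. Then $|R_{ij}-X_{ij}|\le X_{ij}^2/2$. For $u\in\mathbb R^n$,

$$|u^\top(R-X)_\mu u|\le\frac12\sum_{i,j}|R_{ij}-X_{ij}|\,(\mu_ju_i^2+\mu_iu_j^2)\le\frac12\sum_ia_iu_i^2 .$$

Thus $R_\mu+D\in\mathcal S_n^+$.

*Factorization.* Let $W$ be the positive semidefinite square root of $R_\mu+D$, and put $G=W-D^{1/2}$. Since $G\mathbf e_i=(W-\sqrt{d_i}\,I)\mathbf e_i$, we have

$$(W+\sqrt{d_i}\,I)G\mathbf e_i=(W^2-d_iI)\mathbf e_i=R_\mu\mathbf e_i .$$

As $W$ is positive semidefinite, it follows that

$$d_i\|G\mathbf e_i\|^2\le\|R_\mu\mathbf e_i\|^2\le\mu_ia_i. \tag{4}$$

Define

$$\lambda_i=\frac{\mu_i}{d_i},\qquad K_{ij}=\frac{G_{ij}\sqrt{d_j}}{\sqrt{\mu_i\mu_j}},\qquad V_{ij}=\sum_l\lambda_lK_{il}K_{jl}=\frac{(G^2)_{ij}}{\sqrt{\mu_i\mu_j}} .$$

Expanding $W^2=(G+D^{1/2})^2$ gives

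$$R=K+K^\top+V. \tag{5}$$

By (4), $V_{ii}\le a_i/d_i\le\frac12$. Since $V\in\mathcal S^+_n$, this gives $|V_{ij}|\le\frac12$. The numbers $K_{ij}$ and $K_{ji}$ have the same sign, so (5) yields $|K_{ij}|\le1$. From (4) and (5) we also obtain

$$\|K\|_\mu^2\le\sigma,\qquad\|V\|_\mu^2\le9\sigma. \tag{6}$$

*The random vector.* Let $N=(N_1,\dots,N_n)$ have independent Poisson entries with means $\lambda_1,\dots,\lambda_n$. With the convention $0^0=1$, set

$$Y_i(N)=\prod_l(1+K_{il})^{N_l}\exp(-\lambda_lK_{il}),\qquad z_i=d_iN_i\,Y_i(N-\mathbf e_i),$$

where $z_i=0$ if $N_i=0$. Then $z\ge0$. The Poisson generating function gives $\mathbb E\,Y_i(N)Y_j(N)=\exp(V_{ij})$. Two applications of the identity $\mathbb E[N_ih(N)]=\lambda_i\mathbb E\,h(N+\mathbf e_i)$ give

$$\mathbb Ez_iz_j=\mu_i\mu_j(1+K_{ij})(1+K_{ji})\exp(V_{ij})+\delta_{ij}\,\mu_id_i\exp(V_{ii}). \tag{7}$$

For real $a,b$ and $|v|\le\frac12$,

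$$\begin{aligned}|(1+a)(1+b)e^v-(1+a+b+v)|&\le v^2+2|v|(|a|+|b|)+2|ab|\\&\le3v^2+2a^2+2b^2 .\end{aligned}$$

By (5) and (6), the first terms in (7) therefore differ from $\mu_i\mu_j(1+R_{ij})$ by at most $31\sigma$ in total. The second terms sum to at most $9\sigma/2$. Replacing $R$ by $X$ costs at most $\sigma/2$. □

**THEOREM 2.1.** *Let $M$ be copositive with $|M_{ij}|\le a$ for all $i,j$. Then*

$$\|(M_\mu)_-\|_F^2\le144\,a\,\mu^\top M\mu\qquad\text{for all }\mu\in\Delta .$$

*Proof.* We may assume $a>0$. After passing to a principal submatrix, we may also assume that $\mu$ has positive entries. Put $h=\|(M_\mu)_-\|_F^2$. For $t>0$, apply Lemma 2.1 to the matrix $X$ defined by $X_\mu=t(M_\mu)_-$. Copositivity gives

$$0\le\mathbb E\,z^\top Mz\le\mu^\top M\mu-th+36at^2h .$$

Now take $t=1/(72a)$. □

For the Motzkin–Straus matrices of graphs and uniform $\mu$, an estimate of this form follows from Füredi's stability version of Turán's theorem [11]. Theorem 2.1 extends it to all copositive matrices.

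### 2.2. LOCALIZING A PSEUDO-EXPECTATION

We next split a pseudo-expectation into parts on which $s$ given linear functions have small variance. The splitting is done by polynomial reweighting, a standard tool in rounding sum-of-squares relaxations [2].

The weights are modelled on quantum mean estimation. Reading a mean from the Fourier transform of a phase comes from Jordan [13] and from Cornelissen, Hamoudi and Jerbi [5]. The estimator of [5] has, up to logarithms, the accuracy we need. The linear fractional function (9) below is adapted from the Grover iteration of Kothari and O'Donnell [15]; see [23] for a multivariate use of that iteration. We need a version with no logarithms in which all estimates hold in $\mathcal T_d$, and we prove it from first principles.

**LEMMA 2.2.** *Let $B\in\mathbb R^{s\times n}$, $s\ge1$, have columns $b_1,\dots,b_n$, and put $\beta(x)=\sum_jx_j\|b_j\|^2$. Let $k\ge1$ be an integer and let $T,\kappa>0$. Write $p\preceq q$ for $q-p\in\mathcal T_{2k}$. There is a measurable family of weights $w_\omega\in\mathcal T_{2k}$ and points $z_\omega\in\mathbb R^s$ such that $w_\dagger=1-\int w_\omega\,d\omega$ satisfies*

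$$0\preceq w_\dagger\preceq2\kappa T(1+4\beta)+\frac2{\kappa k},$$

*and*

$$\int w_\omega(x)\,\|Bx-z_\omega\|^2\,d\omega\preceq\frac s{2T^2}+\frac{4(1+4\beta)}{kT}.$$

*Proof.* In this proof $\mathrm i$ is the imaginary unit and $\langle\cdot,\cdot\rangle$ is the Hermitian inner product on $\mathbb C^k$. We use repeatedly that a nonnegative Hermitian form, evaluated at a vector of complex polynomials, is a sum of squares of real polynomials.

*Step 1: commuting triangular matrices.* Let $S_0$ be the lower triangular $k\times k$ matrix with entries $1$ on the diagonal and $2$ below it. Then $S_0+S_0^\top=2E_k$. The vector with entries $(-1)^j(2j-1)$ has squared norm $k(4k^2-1)/3\ge k^3$, and $S_0$ maps it to the vector with entries $(-1)^j$. Let $v$ be its normalization, and put $S=\frac1kI+(1-\frac1k)S_0$. Then $S$ has unit diagonal, and

$$\|v\|=1,\qquad\|Sv\|\le\frac2k,\qquad\operatorname{Re}\langle S\phi,\phi\rangle\ge\frac1k\|\phi\|^2\quad(\phi\in\mathbb C^k). \tag{8}$$

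For real $\xi$ define

$$F(\xi)=(S+\mathrm i\xi I)(I+\mathrm i\xi S)^{-1},\qquad\Gamma(\xi)=\sqrt{1+\xi^2}\,(I+\mathrm i\xi S)^{-1}S. \tag{9}$$

All these matrices commute with each other and with $S$. The matrix $F(\xi)$ is lower triangular with unit diagonal. Its entries are rational functions of $\xi$ with no real poles and with finite limits at infinity, so $F$ and its derivatives are bounded. Also

$$F(\xi)=\mathrm i\xi I+\sqrt{1+\xi^2}\;\Gamma(\xi). \tag{10}$$

For $\psi=(I+\mathrm i\xi S)\phi$, direct expansion gives

$$\operatorname{Re}\langle F(\xi)\psi,\psi\rangle=(1+\xi^2)\operatorname{Re}\langle S\phi,\phi\rangle.$$

Together with (8), this shows that for all $\psi\in\mathbb C^k$,

$$\operatorname{Re}\langle F(\xi)\psi,\psi\rangle\ge0,\qquad\|\Gamma(\xi)\psi\|^2\le k\operatorname{Re}\langle F(\xi)S\psi,S\psi\rangle. \tag{11}$$

*Step 2: a polynomial contraction.* Fix $g\in\mathbb R^s$. Let $\gamma$ be a standard normal variable, with expectation $\mathbb E_\gamma$. For $t\ge0$ put

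$$\xi_j=g^\top b_j+\|b_j\|\gamma,\qquad A=\sum_jx_j\,\mathbb E_\gamma F(\xi_j),\qquad\psi_t=\exp(-tA)v .$$

On $\Delta$ the matrix $A-I$ is strictly lower triangular. Hence $\psi_t$ is a polynomial in $x$ of degree at most $k-1$. Its coefficients and their derivatives in $g$ are bounded functions of $g$. Define

$$H_t=\sum_jx_j\,\mathbb E_\gamma\|\Gamma(\xi_j)\psi_t\|^2\in\mathcal T_{2k-1},$$

$$\rho=\sum_jx_j\,\mathbb E_\gamma[\gamma^2(1+\xi_j^2)]=\sum_jx_j\big(1+(g^\top b_j)^2+3\|b_j\|^2\big)\in\mathcal T_1 .$$

Differentiating $\|\psi_t\|^2$ and using (11), we obtain

$$1-\|\psi_t\|^2=2\int_0^t\sum_jx_j\,\mathbb E_\gamma\operatorname{Re}\langle F(\xi_j)\psi_u,\psi_u\rangle\,du\ \in\mathcal T_{2k-1}. \tag{12}$$

The same computation applies to $S\psi_t=\exp(-tA)Sv$. By the second inequality in (11), it shows that

$$\frac k2\big(\|Sv\|^2-\|S\psi_t\|^2\big)-\int_0^tH_u\,du\in\mathcal T_{2k-1}.$$

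Therefore, by (8),

$$\frac2k-\int_0^tH_u\,du\in\mathcal T_{2k-1}\qquad(t\ge0). \tag{13}$$

By (10), the inequality of Hermitian forms

$$2\operatorname{Re}\langle F(\xi)\psi,\psi\rangle\le\kappa(1+\xi^2)\|\psi\|^2+\kappa^{-1}\|\Gamma(\xi)\psi\|^2$$

holds. Moreover $\mathbb E_\gamma(1+\xi_j^2)\le\mathbb E_\gamma[\gamma^2(1+\xi_j^2)]$, and $\rho\|\psi_u\|^2\preceq\rho$ by (12). Inserting these facts into (12) and using (13) gives

$$1-\|\psi_t\|^2\preceq\kappa t\rho+\frac2{\kappa k}. \tag{14}$$

*Step 3: the gradient in $g$.* Let $\hat b_j=b_j/\|b_j\|$, with $\hat b_j=0$ if $b_j=0$. Gaussian integration by parts and (10) give

$$\nabla_g\,\mathbb E_\gamma F(\xi_j)=\hat b_j\otimes\mathbb E_\gamma[\gamma F(\xi_j)]=\mathrm i\,b_j\otimes I+\hat b_j\otimes\mathbb E_\gamma\Big[\gamma\sqrt{1+\xi_j^2}\;\Gamma(\xi_j)\Big].$$

By commutativity, $\nabla_g\psi_t=-t(\nabla_gA)\psi_t$. Put $a_j=\gamma\sqrt{1+\xi_j^2}$ and $h_j=\hat b_j\otimes\Gamma(\xi_j)\psi_t$. Then

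$$\nabla_g\psi_t+\mathrm it\,Bx\otimes\psi_t=-t\sum_jx_j\,\mathbb E_\gamma[a_jh_j].$$

Let primes refer to an independent copy of $\gamma$. Lagrange's identity reads

$$\Big(\sum_jx_j\mathbb Ea_j^2\Big)\Big(\sum_jx_j\mathbb E\|h_j\|^2\Big)-\Big\|\sum_jx_j\mathbb E[a_jh_j]\Big\|^2=\frac12\sum_{j,l}x_jx_l\,\mathbb E\|a_jh_l'-a_l'h_j\|^2 .$$

The right-hand side lies in $\mathcal T_{2k}$. Consequently

$$\|\nabla_g\psi_t+\mathrm it\,Bx\otimes\psi_t\|^2\preceq t^2\rho H_t. \tag{15}$$

*Step 4: the weights.* Let $\varphi$ be the standard Gaussian density on $\mathbb R^s$ and let $\mathbb E_g$ be the corresponding expectation. Note that $\mathbb E_g\rho=1+4\beta$. Put $\Psi_t=\sqrt\varphi\,\psi_t$. Let $\widehat\Psi_t(\eta)$ be its unitary Fourier transform in $g$, taken coefficient by coefficient, with $\nabla_g$ corresponding to multiplication by $\mathrm i\eta$. For $\omega=(t,\eta)\in[T,2T]\times\mathbb R^s$, with Lebesgue measure, define

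$$w_\omega=\frac1T\|\widehat\Psi_t(\eta)\|^2,\qquad z_\omega=-\eta/t .$$

By Plancherel's theorem,

$$w_\dagger=\frac1T\int_T^{2T}\mathbb E_g(1-\|\psi_t\|^2)\,dt.$$

The bounds on $w_\dagger$ now follow from (12) and (14).

Next, $\nabla\sqrt\varphi=-\frac12g\sqrt\varphi$. Plancherel's theorem, the parallelogram identity, (12) and (15) give

$$\begin{aligned}\int\|\eta+tBx\|^2\,\|\widehat\Psi_t(\eta)\|^2\,d\eta&=\mathbb E_g\big\|-\tfrac12g\otimes\psi_t+\nabla_g\psi_t+\mathrm it\,Bx\otimes\psi_t\big\|^2\\&\preceq\frac s2+2t^2\,\mathbb E_g[\rho H_t].\end{aligned}$$

Divide by $Tt^2$, integrate over $[T,2T]$, and use (13) multiplied by $\rho$. This proves the last assertion. □

**THEOREM 2.2.** *Let $d\ge2$ and $k\ge0$ be integers, let $0<\theta\le1$, and let $B$ and $\beta$ be as in Lemma 2.2. Let $L$ be a pseudo-expectation of degree $d+2k$ with mean $\mu$. Then on $\mathcal R_d$ we can write*

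$$L=\int L_\omega\,dP(\omega)+\theta'L_\dagger, \tag{16}$$

*where $0\le\theta'\le\theta$, $P$ is a positive measure of mass $1-\theta'$, and $L_\omega,L_\dagger$ are pseudo-expectations of degree $d$. The covariance matrices $\Sigma_\omega$ of the $L_\omega$ satisfy*

$$\int\langle B^\top B,\Sigma_\omega\rangle\,dP(\omega)\le\frac{2^{15}s}{\theta^4(k+1)^2}\,\beta(\mu).$$

*Proof.* We have $\beta(x)-\|Bx\|^2=\frac12\sum_{j,l}x_jx_l\|b_j-b_l\|^2\in\mathcal T_2$. Thus the covariance matrix $\Sigma$ of $L$ satisfies $\langle B^\top B,\Sigma\rangle\le\beta(\mu)$. If $k=0$ or $\beta(\mu)=0$, the trivial decomposition therefore suffices.

Otherwise scale $B$ so that $\beta(\mu)=1$. Apply Lemma 2.2 with $T=\theta^2k/80$ and $\kappa=4/(\theta k)$. Put

$$dP=L(w_\omega)\,d\omega,\qquad\theta'=L(w_\dagger),\qquad L_\omega(q)=\frac{L(w_\omega q)}{L(w_\omega)},\qquad L_\dagger(q)=\frac{L(w_\dagger q)}{L(w_\dagger)} .$$

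If $w\in\mathcal T_{2k}$ and $L(w)=0$, then $L(wq)=0$ for all $q\in\mathcal R_d$, because $1$ is interior to $\mathcal T_d$. A pseudo-expectation whose denominator vanishes may thus be chosen arbitrarily, and (16) holds.

Lemma 2.2 gives $\theta'\le10\kappa T+2/(\kappa k)=\theta$. Since $\langle B^\top B,\Sigma_\omega\rangle\le L_\omega(\|Bx-z_\omega\|^2)$, it also gives

$$\int\langle B^\top B,\Sigma_\omega\rangle\,dP\le\frac s{2T^2}+\frac{20}{kT}\le\frac{4800\,s}{\theta^4k^2}.$$

The claim follows from $k+1\le2k$. □

## 3. Approximation results

### 3.1. SDP-BASED APPROXIMATIONS

Normalize the problem by setting

$$M=\frac{Q-p^*E_n}{\bar p-p^*},\qquad f(x)=x^\top Mx,\qquad s=\nu(Q)+1 .$$

Then $0\le f\le1$ on $\Delta$. Evaluating $f$ at vertices and edge midpoints shows that $-1\le M_{ij}\le2$. On $\mathbf e^\perp$ the forms $M$ and $Q$ are positive multiples of each other. Hence $M$, and with it every $M_\mu$, has at most $s$ negative eigenvalues. Define

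$$\Lambda(\mu)=\operatorname{Tr}\,(M_\mu)_- .$$

Theorem 2.1 and the Cauchy–Schwarz inequality give

$$\Lambda(\mu)^2\le288\,s\,f(\mu)\qquad(\mu\in\Delta). \tag{17}$$

For $d\ge2$, let $\varepsilon_d$ be the supremum of $-L(f)$ over the pseudo-expectations of degree $d$. This sequence is nonincreasing. Evaluation at a minimizer shows that $\varepsilon_d\ge0$, and $M_{ij}\ge-1$ shows that $\varepsilon_d\le1$.

Localization moves the mean, and the directions of negative curvature move with it. We therefore localize repeatedly. The degrees used form a geometric series, so the repetition costs only a constant factor.

**LEMMA 3.1.** *There is an absolute constant $C_1\ge1$ such that*

$$\varepsilon_{2d}\le\frac{C_1s^3}{d^4}+\frac{\varepsilon_d}{32}\qquad\text{for all }d\ge2 .$$

*Proof.* For $l\ge0$ put

$$k_l=\lfloor2^{-l-2}d\rfloor,\qquad\theta_l=2^{-l-6},\qquad\delta_l=2^{43}\,64^l\,\frac s{d^2}\ \ge\ \frac{2^{15}s}{\theta_l^4(k_l+1)^2}.$$

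Let $d_{-1}=d$, $d_l=d_{l-1}+2k_l$ and $\Theta_l=\theta_0+\dots+\theta_l$. Then $d_l\le2d$ and $\Theta_l\le1/32$. Define

$$A_0=\delta_0,\qquad A_l=A_{l-1}(288\,s\,\delta_l)^{2^{-l}}\quad(l\ge1).$$

We show by induction on $l$ that every pseudo-expectation $L$ of degree $d_l$, with mean $\mu$, satisfies

$$-L(f)\le A_l\,\Lambda(\mu)^{2^{-l}}+\Theta_l\,\varepsilon_d. \tag{18}$$

The matrix $(M_\mu)_-$ has rank at most $s$, and its rows outside the support of $\mu$ vanish. So we can choose $B\in\mathbb R^{s\times n}$ with $(B^\top B)_\mu=(M_\mu)_-$. Then $\beta(\mu)=\Lambda(\mu)$, and $M+B^\top B$ is positive semidefinite on the vectors whose support lies in that of $\mu$.

Apply Theorem 2.2 with parameters $d_{l-1},k_l,\theta_l$, and let $\mu_\omega$ be the mean of $L_\omega$. Suppose that $\mu_i=0$. By (16), $L_\omega(x_i)=0$ for almost all $\omega$. The nonnegative numbers $L_\omega(x_ix_j)$ sum over $j$ to $L_\omega(x_i)$, so row $i$ of $\Sigma_\omega$ vanishes. It follows that $\langle M+B^\top B,\Sigma_\omega\rangle\ge0$ almost everywhere. By (3) and Theorem 2.2,

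$$J:=\int L_\omega(f)\,dP\ \ge\ \int f(\mu_\omega)\,dP-\delta_l\Lambda(\mu). \tag{19}$$

Since $L_\dagger$ has degree at least $d$, we also have

$$-L(f)\le-J+\theta_l\varepsilon_d. \tag{20}$$

For $l=0$, inequality (18) follows from (19), (20) and $f\ge0$. Let $l\ge1$. If $J\ge0$, then (20) already gives (18). If $J<0$, then (17) and (19) give

$$\int\Lambda(\mu_\omega)^2\,dP\le288\,s\,\delta_l\,\Lambda(\mu).$$

Apply the induction hypothesis to each $L_\omega$. As $P$ has mass at most one, Hölder's inequality yields

$$\begin{aligned}-J&\le A_{l-1}\int\big(\Lambda(\mu_\omega)^2\big)^{2^{-l}}dP+\Theta_{l-1}\varepsilon_d\\&\le A_{l-1}\big(288\,s\,\delta_l\,\Lambda(\mu)\big)^{2^{-l}}+\Theta_{l-1}\varepsilon_d .\end{aligned}$$

Together with (20), this proves (18).

A pseudo-expectation of degree $2d$ satisfies (18) for every $l$. Since $\sum_{l\ge1}2^{-l}=1$ and $\sum_{l\ge1}l2^{-l}=2$,

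$$\lim_{l\to\infty}A_l=288\cdot64^2\,s\,\delta_0^2=C_1s^3/d^4$$

with an absolute constant $C_1$. Also $\limsup_l\Lambda(\mu)^{2^{-l}}\le1$. Letting $l\to\infty$ in (18) completes the proof. □

**THEOREM 3.1.** *There is an absolute constant $C$ such that, for all $n$, all $Q\in\mathcal S_n$ and all $r\ge0$,*

$$p^*-p^{(r)}_{\mathcal K}\le\min\left\{\frac1{r+1},\ \frac{C\,\nu(Q)^3}{(r+2)^4}\right\}(\bar p-p^*).$$

*Proof.* The first bound is (2). For the second, Lemma 1.1 shows that the relative error is at most $\varepsilon_{r+2}$. If $\nu(Q)=0$, then (3) gives $L(f)\ge f(\mu)\ge0$ for every $L$, and the error is zero.

Let $\nu(Q)\ge1$, and put $u_j=16^j\varepsilon_{2^j}$ for $j\ge1$. Then $u_1\le16$, and Lemma 3.1 gives

$$u_{j+1}\le16C_1s^3+u_j/2.$$

By induction, $u_j\le32C_1s^3$. Choose $j$ with $2^j\le r+2<2^{j+1}$. Then

$$\varepsilon_{r+2}\le\varepsilon_{2^j}\le\frac{512\,C_1s^3}{(r+2)^4}.$$

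Finally, $s\le2\nu(Q)$. □

**COROLLARY 3.1.** *For every $\epsilon>0$, the bound $p^{(r)}_{\mathcal K}$ has relative error at most $\epsilon$ as soon as $r+2\ge C^{1/4}\nu(Q)^{3/4}\epsilon^{-1/4}$, whatever the number of variables.* □

### 3.2. LP-BASED APPROXIMATIONS AND THE GRID

In [4], inequality (2) is inherited from the same estimate for $p^{(r)}_{\mathcal C}$. Theorem 3.1 has no such LP counterpart. For $Q=I_2$ and even $r$, the formula in [4, Theorem 3.1] gives $p^{(r)}_{\mathcal C}=r/(2r+2)$. The relative error is then exactly $1/(r+1)$, although $\nu(Q)=0$.

The remaining estimate of [4, Theorem 3.2] concerns the minimum $p_{\Delta(r)}$ of the objective over the grid $\Delta(r)=\{x\in\Delta:(r+2)x\in\mathbb Z^n\}$. Here it is the positive eigenvalues that matter. For completeness we record a small variation on the sampling and rounding arguments of [6, 7].

**PROPOSITION 3.1.** *With $\nu_+=\nu(-Q)$,*

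$$p_{\Delta(r)}-p^*\le\frac{\min\{\nu_+,\,r+2\}}{(r+2)^2}\,(\bar p-p^*).$$

*Proof.* Let $x^*$ be a minimizer whose support $U$ is minimal. Every nonzero $y\in\mathbf e^\perp$ supported in $U$ satisfies $y^\top Qx^*=0$. It also satisfies $y^\top Qy>0$, since otherwise moving along $y$ would give a minimizer with smaller support. Thus $|U|\le\nu_++1$.

Split $(r+2)x^*=a+b$ into integer and fractional parts. The integer $\ell=\mathbf e^\top b$ is at most $\min\{\nu_+,r+2\}$. If $\ell=0$, then $x^*\in\Delta(r)$. Otherwise let $Y$ be multinomial with $\ell$ trials and probability vector $q=b/\ell$. The point $y=(a+Y)/(r+2)$ lies in $\Delta(r)$ and has mean $x^*$. Hence

$$\mathbb E\,y^\top Qy-p^*=\frac{\ell}{(r+2)^2}\Big(\sum_iq_iQ_{ii}-q^\top Qq\Big)\le\frac{\ell\,(\bar p-p^*)}{(r+2)^2}.\qquad\square$$

## 4. Comparison with known approximation results

### 4.1. CONVERGENCE RATES

The value $p^{(r)}_{\mathcal K}$ is the sum-of-squares bound for the quartic $P_Q$ on the unit sphere. Certificates on the simplex also yield bounds on it, as in Lemma 1.1. Results for either domain therefore apply.

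| Source | Relative error of $p_{\mathcal K}^{(r)}$ | Dependence of the constant |
|---|---|---|
| Bomze and de Klerk [4] | $1/(r+1)$ | none |
| Fang and Fawzi [9] | $O(n^2/r^2)$, for $r$ at least a constant times $n$ | absolute |
| Slot [22] | $O(1/r^2)$ | polynomial in $n$ |
| Blomenhofer et al. [3, Theorem 2.19] | $O(1/r^4)$, for large $r$ | unspecified, in $n$ and $Q$ |
| Theorem 3.1 | $O(\nu(Q)^3/(r+2)^4)$, for all $r$ | absolute |

The exponent four is thus not new. It was announced, with formal verification, in [3] for Archimedean constraints satisfying the linear independence constraint qualification. Zhao and Gan [25] obtained it on the torus. These works, like [9, 22], treat objectives of arbitrary degree, while ours is restricted to (1). For that problem, Theorem 3.1 makes the fourth-order estimate uniform in the instance and the level, and replaces the dimension by the negative index. Section 5 shows that the power of the index is optimal.

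The number of negative eigenvalues is a familiar parameter in quadratic programming. Over general polytopes, one negative eigenvalue already causes NP-hardness [19]. For a fixed number of them, Vavasis [24] gave an approximation algorithm that is polynomial in the input size and in $1/\epsilon$. It subdivides the concave directions explicitly. We claim no improvement on its running time. Our result is that the fixed cones $\mathcal K^r_n$, whose definition ignores the spectrum of $Q$, adapt to this parameter automatically.

### 4.2. SPECIAL CASE: THE STABILITY NUMBER

Let a graph have adjacency matrix $A$ and stability number $\alpha$. For $Q=A+I_n$, the Motzkin–Straus theorem [18] gives $p^*=1/\alpha$.

**COROLLARY 4.1.** *Suppose that at most $\nu$ eigenvalues of $A$ are smaller than $-1$. If $(r+2)^4>C\nu^3\alpha(\alpha+1)$, then $\lfloor1/p^{(r)}_{\mathcal K}\rfloor=\alpha$.*

*Proof.* Here $\nu(Q)\le\nu$ and $\bar p-p^*\le1$. Theorem 3.1 gives $1/(\alpha+1)<p^{(r)}_{\mathcal K}\le1/\alpha$. □

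Level $O(\nu^{3/4}\sqrt\alpha)$ therefore suffices, whereas the LP bound needs a level of order $\alpha^2$ [4, Theorem 4.1]. Baek and Vargas [1] have proved that the SDP bound is exact at level $\alpha-1$ for every graph. Corollary 4.1 gives an earlier level only when $\nu^3$ is small compared with $\alpha^2$, and only after rounding.

## 5. Examples showing sharpness

Our examples are copositive matrices bordered by zeros. Laurent and Vargas [17] used this operation to produce copositive matrices outside all the cones $\mathcal K^r_n$. That a quartic zero which is not a sum of squares forces an error of order $r^{-4}$ appears in [3, Theorem 2.17] and [25, Theorem 10.10]. The next lemma is a version of that obstruction whose constants remain controlled as the dimension grows.

**LEMMA 5.1.** *Let $M\in\mathcal S_m$ be copositive with entries at most $1$. Let $k\ge4$ be an integer, $a\ge1$ and $0<\gamma\le1$. Suppose that $\lambda$ is a finitely supported signed measure on the unit ball of $\mathbb R^m$, of total variation at most $\gamma a^k$, such that*

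$$\lambda(1)=1,\qquad\lambda(P_M)\le-\gamma,\qquad\lambda(q^2)\ge0\quad\text{whenever }\deg q\le k.$$

*Let $n>m$ and $Q=M\oplus0\in\mathcal S_n$. Then $p^*=0$, $0<\bar p\le1$, and*

$$-p^{(r)}_{\mathcal K}\ge c(a)\,\gamma\,\min\Big\{1,\frac k{r+2}\Big\}^4\qquad(r\ge0),$$

*where $c(a)>0$ depends only on $a$.*

*Proof.* The assertions on $p^*$ and $\bar p$ are clear. By monotonicity in $r$, we may assume that $d=r+2\ge k$. Put $\varepsilon=-p^{(r)}_{\mathcal K}$ and $t=k/(2d)\le\frac12$. We may also assume $\varepsilon\le t^4$, since otherwise there is nothing to prove.

In a certificate for $Q+\varepsilon E_n\in\mathcal K^r_n$, set the last $n-m-1$ variables to zero. This gives a vector $h$ of real forms of degree $d$ with

$$\|h(y,y_0)\|^2=P_M(y)+\varepsilon\qquad\text{whenever }\|y\|^2+y_0^2=1 .$$

For $\|y\|<1$ expand $h(y,\sqrt{1-\|y\|^2})=\sum_{j\ge0}h_j(y)$, where $h_j$ is a vector of forms of degree $j$.

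We first bound the $h_j$. For real unit vectors $u$ and $w$, let $\phi(\theta)=w^\top h(u\sin\theta,\cos\theta)$. This is a trigonometric polynomial of degree at most $d$. For real $\theta$,

$$|\phi(\theta)|\le\sqrt{\theta^4+t^4}\le|\theta+\mathrm it|^2.$$

The function $e^{\mathrm id\theta}\phi(\theta)/(\theta+\mathrm it)^2$ is holomorphic on the closed upper half-plane and tends to zero at infinity there. By the maximum principle and complex conjugation,

$$|\phi(\theta)|\le(|\theta|+t)^2e^{d|\theta|}\qquad(\theta\in\mathbb C).$$

For complex $\zeta$ with $|\zeta|\le t$, we have $|\arcsin\zeta|\le2t$ and $\phi(\arcsin\zeta)=\sum_j\zeta^jw^\top h_j(u)$. Cauchy's estimate and homogeneity now give

$$\|h_j(u)\|\le9e^k\,t^{2-j}\qquad(\|u\|\le1). \tag{21}$$

Let $\kappa=(90a)^{-4}$. Comparing the terms of degree at most $k$ in the certificate, we find

$$\Big\|\sum_{j\le k}h_j(\kappa tu)\Big\|^2=\varepsilon+(\kappa t)^4P_M(u)+\sum_{\substack{i,j\le k\\ i+j>k}}(\kappa t)^{i+j}h_i(u)^\top h_j(u).$$

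The last sum has at most $2^k$ terms. By (21), its modulus on the unit ball is at most

$$81\,(2e^2)^k\,t^4\kappa^{k+1}\le45^k\,t^4\kappa^{k+1}.$$

Applying $\lambda$ gives

$$0\le\varepsilon-\gamma(\kappa t)^4\big(1-(45a)^k\kappa^{k-3}\big).$$

Since $k-3\ge k/4$, we have $(45a)^k\kappa^{k-3}\le2^{-k}$. Hence $\varepsilon\ge\gamma(\kappa t)^4/2$. □

In the rest of this section, $c$ denotes positive absolute constants.

**EXAMPLE 5.1.** Let $M=2(A+I_5)-E_5$ be the Horn matrix, where $A$ is the adjacency matrix of the pentagon. It is copositive, and $P_M$ is not a sum of squares; see [4, Example 5.1] and [20]. Its eigenvalues are $1$ and $1\pm\sqrt5$, the latter two each with multiplicity two. Thus $\nu(M\oplus0)\le2$.

The cone of sums of squares of degree at most $8$ is closed. So some linear functional $\lambda$ on the polynomials of degree at most $8$ is nonnegative on this cone and negative on $P_M$. After adding a small multiple of evaluation at the origin and rescaling, we have $\lambda(1)=1$. Point evaluations in the unit ball span the dual space, so $\lambda$ is given by a finitely supported signed measure on the ball.

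Lemma 5.1 applies with $k=4$ and fixed $a$ and $\gamma$. For every $n\ge6$ and $r\ge0$, the matrix $M\oplus0\in\mathcal S_n$ therefore has relative error at least $c/(r+2)^4$.

**EXAMPLE 5.2.** We use the following theorem of Grigoriev [12] and Schoenebeck [21]. There are constants $b,N_0\in\mathbb N$ and $\eta\in(0,1)$ such that, for each $N\ge N_0$, there is a system of $J=bN$ equations $\sigma_i\sigma_j\sigma_l=\pm1$, each in three distinct variables, with these properties:

- No $\sigma\in\{\pm1\}^N$ satisfies more than $3J/4$ of the equations.
- Some signed measure $\tau$ on $\{\pm1\}^N$ has $\tau(1)=1$, has $\tau(q^2)\ge0$ for $\deg q\le\eta N$, and integrates each left-hand side to its right-hand side.

Enlarge $N_0$ so that $k=\lfloor\eta N/3\rfloor\ge4$. Replace the multilinear moments of $\tau$ of degree greater than $6k$ by zero. This preserves the equations and the positivity on squares of polynomials of degree at most $3k$. By the Cauchy–Schwarz inequality, the remaining moments have modulus at most one. Fourier inversion then shows that $\tau$ has total variation at most $2^N$.

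Form the conflict graph of Feige et al. [10]. Its $m=4J$ vertices are the pairs consisting of an equation and a satisfying assignment of its three variables. Two vertices are adjacent if their assignments disagree on a variable. The stability number is at most $3J/4$. With $A$ the adjacency matrix, the matrix

$$M=A+I_m-\frac4{3J}E_m$$

is therefore copositive by [18], and its entries are at most $1$.

For a vertex $v$, let $\chi_v(\sigma)$ be the indicator that $\sigma$ extends the assignment of $v$. It is a polynomial of degree three. Put $u(\sigma)=(\chi_v(\sigma)/\sqrt J)_v$. Then $\|u(\sigma)\|^2\le1$ is the fraction of equations satisfied by $\sigma$, and

$$P_M(u(\sigma))=\frac{\|u(\sigma)\|^2}J-\frac{4\|u(\sigma)\|^4}{3J}.$$

Let $\lambda$ be the image of $\tau$ under $u$. It is nonnegative on squares of polynomials of degree at most $k$, and $\lambda(\|u\|^2)=1$. Applying it to $(\|u\|^2-1)^2$ gives $\lambda(\|u\|^4)\ge1$. Hence $\lambda(P_M)\le-1/(3J)$.

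Since $3J\,2^N\le a^k$ for an absolute constant $a$, Lemma 5.1 applies with $\gamma=1/(3J)$. For $n>4bN$ and $r+2\ge k$, the matrix $M\oplus0\in\mathcal S_n$ thus has relative error at least $cN^3/(r+2)^4$. It satisfies $\nu(M\oplus0)\le4bN$.

**THEOREM 5.1.** *There are absolute constants $c,C'>0$ with the following property. Let $n\ge6$, $2\le\nu\le n-1$ and $r\ge0$, and put*

$$\Phi=\min\left\{\frac1{r+2},\ \frac{\nu^3}{(r+2)^4}\right\}.$$

*Then*

$$c\,\Phi\ \le\ \sup\left\{\frac{p^*-p^{(r)}_{\mathcal K}}{\bar p-p^*}:\ Q\in\mathcal S_n,\ \nu(Q)\le\nu,\ \bar p>p^*\right\}\ \le\ C'\,\Phi .$$

*Proof.* The upper bound follows from Theorem 3.1. For the lower bound put $\ell=\min\{\nu,r+2\}$, so that $\Phi=\ell^3/(r+2)^4$, and let $N=\lfloor\ell/(4b)\rfloor$.

If $N\ge N_0$, then $4bN\le\nu<n$ and $k\le r+2$, so Example 5.2 gives the claim. Otherwise $\ell$ is bounded by an absolute constant, and Example 5.1 gives it. □

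## 6. Conclusions

The accuracy of Parrilo's hierarchy for problem (1) is controlled by the number $\nu$ of concave directions of the objective, however many variables there are. For $n\ge6$ and $2\le\nu\le n-1$, the order $1/r$ found by Bomze and de Klerk is the true worst case until $r$ is comparable to $\nu$. From then on the worst-case error has order $\nu^3/r^4$.

The constant produced by our proof is very large, and we have not tried to reduce it. The upper bound also holds when $\nu=1$ or $n\le5$, but we do not claim that it is sharp there. Indeed, for $n\le4$ level zero is already exact [14].
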